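# OPTIMAL RATES FOR RECONSTRUCTING CONVEX SETS FROM SHADOWS OF THEIR SECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A convex body $K\subset\mathbb R^d$, lying between two fixed concentric balls, is cut by $n$ flats of codimension $p$, and each section is projected along $q$ directions. We determine the exact order of the worst-case Hausdorff error in recovering $K$ from such data. For measurements chosen in advance the best order is $n^{-1/\beta}$, where $\beta=\max(p,q)$ if $p+q<d$ and $\beta=\max(p,q+1)$ if $p+q=d$. An explicit design attains it, and isotropic random designs give $(\log n/n)^{1/\beta}$ almost surely. When the two entries of the maximum agree, vertices and flat spots cause no loss: the worst-case order already occurs at Euclidean balls. In $\mathbb R^3$, one random scan line from each of $n$ random silhouettes gives the same worst-case order as the entire silhouettes. An alternation of inner and outer approximations attains the worst-case rates in $O(\log\log n)$ rounds.

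CONVEX SET; GEOMETRIC TOMOGRAPHY; HAUSDORFF DISTANCE; RANDOM FLAT; RATE OF CONVERGENCE

AMS 2020 SUBJECT CLASSIFICATION: PRIMARY 60D05; SECONDARY 52A22, 52A27, 62G05

## 1. Introduction

Let $K\subset\mathbb R^d$ be an unknown convex body between two given concentric balls. Dümbgen and Walther (1996) bounded the Hausdorff error in two classical problems.

- I: Approximate $K$ from inside, using random points or sections.
- II: Approximate $K$ from outside, using random supporting halfspaces or shadows.

In both problems their rate for arbitrary bodies is slower, by a power of $n$, than their rate for regular ones. Vertices are responsible in Problem I and flat spots in Problem II. The same loss appears in the work of Bárány (1989) and Brunel (2019) on random polytopes. It is not an effect of random sampling. For instance, Bonito et al. (2026) show that no $n$ fixed sample points recover Lipschitz convex functions of $d-1$ variables with uniform error of smaller order than $n^{-1/(d-1)}$. Yet every convex body is within $O(n^{-2/(d-1)})$ of a polytope with $n$ vertices (Dudley 1974, Bronshtein and Ivanov 1975). For reconstruction from shadows and support functions see also Small (1991), Gardner et al. (2006) and Guntuboyina (2012).

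This paper places both problems in a two-parameter family and finds exactly where in the family the loss disappears.

- III: How well is $K$ determined by $n$ *shadows of sections*, each obtained by cutting $K$ with a flat of codimension $p$ and projecting along $q$ directions of that flat?

Problems I and II are the boundary cases $q=0$ and $p=0$. Section 2 gives matching upper and lower bounds for every $(p,q)$. I know of no earlier such rates when $p$ and $q$ are both positive.

As an example, let $d=3$, and record only whether each of $n$ isotropic random flats meets $K$. Almost surely, the worst-case error has the exact order
$$
\begin{cases}(\log n/n)^{1/3}&\text{for points, and also for planes,}\\ (\log n/n)^{1/2}&\text{for lines.}\end{cases}
$$
Thus lines achieve for all convex bodies the rate that points achieve for smooth ones. Similarly, $n$ random silhouettes determine $K$ up to $O(\log n/n)$, and this remains true if each silhouette is reduced to its intersection with one random line, that is, to two numbers.

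When $p,q>0$, a single observation provides neither a point of $K$ nor a halfspace containing it. Section 3 shows that a coupling of Problems I and II nevertheless yields inner and outer approximations of the optimal order.

The main tool is a lemma on two nearby convex bodies. It finds a disc of points in one body and a complementary disc of normal directions, each of which separates those points from the other body. Neither radius can be prescribed, but their product is at least of the order of the Hausdorff distance. A reciprocity of this kind for the volumes of caps and dual caps was used by Arya et al. (2012), and normalizing a cap by its John ellipsoid is familiar from Caffarelli (1990). Measurements with flats are often called probes, following work on the sequential determination of polytopes (Dobkin et al. 1986). With curved probes one could avoid the loss by Dudley's (1974) device of passing to a parallel body. Here only flats are available.

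Section 4 contains the proofs.

## 2. Rates for Problem III

Fix $d\ge2$ and $0<\rho<1$, and let $\mathcal K$ be the class of compact convex sets $K$ with $B(0,\rho)\subset K\subset B(0,1)$. Write $h_K$ for the support function and put
$$e(L,K):=\max_{x\in L}\operatorname{dist}(x,K),\qquad d_H(K,L):=\max\{e(K,L),e(L,K)\}.$$
For a linear subspace $V$, let $\Pi_V$ be the orthogonal projection onto $V$, and let $B_V(a):=V\cap B(0,a)$. The positive constants $c,C$ may change from line to line. Unless stated otherwise they depend only on $d$ and $\rho$.

Let $p,q\ge0$ be integers with $1\le p+q\le d$ and $q<d$. A *probe of type* $(p,q)$ is a pair $g=(G,U)$, where $G$ is an affine flat of codimension $p$ and $U$ is a $q$-dimensional linear subspace with $G+U=G$. It returns
$$g(K):=(K\cap G)+U=(K+U)\cap G .$$
This is both a shadow of a section and a section of a shadow. It amounts to a convex subset of the $(d-p-q)$-dimensional flat $G\cap U^\perp$. If $p+q=d$, it is a single bit, which says whether the $q$-flat $G$ meets $K$. Define
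$$\chi:=1\{p+q=d\},\qquad \beta:=\max(p,q+\chi),\qquad \gamma:=(p+q+\chi)/2 .$$

A *design* $\mathcal D$ is a finite family of probes of the given type. Its error at $K$ and its worst-case error are
$$\operatorname{err}(K,\mathcal D):=\sup\{d_H(K,L):L\in\mathcal K,\ g(L)=g(K)\ \forall g\in\mathcal D\},\qquad 
\operatorname{err}(\mathcal D):=\sup_{K\in\mathcal K}\operatorname{err}(K,\mathcal D).$$
Any body in $\mathcal K$ that fits the data is within $\operatorname{err}(\mathcal D)$ of $K$, and no reconstruction rule has worst-case error below $\operatorname{err}(\mathcal D)/2$.

A *random probe* is generated as follows. Choose $U$ uniformly, then a $p$-dimensional subspace $N\subset U^\perp$ uniformly, then $A\in B_N(1)$ uniformly, and put $G:=A+N^\perp$. Let $\mathcal R_n$ consist of the first $n$ members of a sequence of independent random probes. Let $\mathcal V_n$ be the explicit design of at most $n$ probes constructed in Lemma 2[c] by reversing binary digits.

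**Theorem 1.** [a] *For all $n\ge1$, $\operatorname{err}(\mathcal V_n)\le Cn^{-1/\beta}$. Every design $\mathcal D$ of at most $n$ probes satisfies $\operatorname{err}(\mathcal D)\ge cn^{-1/\beta}$.*

[b] *Almost surely, for all sufficiently large $n$,*
$$c(\log n/n)^{1/\beta}\le \operatorname{err}(\mathcal R_n)\le C(\log n/n)^{1/\beta}.$$

In [b] the worst case is taken after the probes have been drawn, so one realization serves all bodies at once.

For comparison with regular bodies, fix $0<r\le\rho$. We use the conditions of Dümbgen and Walther (1996) in the following form. Both are required for every unit vector $u$ and every $z\in K$ with $\langle z,u\rangle=h_K(u)$.

*Condition* (S). $B(z-ru,r)\subset K$.

*Condition* (NF). $K\subset B(z-u/r,1/r)$.

Call $K\in\mathcal K$ *regular* if it satisfies (S) in the case $p>q+\chi$, and if it satisfies (NF) in the case $p<q+\chi$. A type with $p=q+\chi$ is called *balanced*, and then every $K\in\mathcal K$ counts as regular. The competing bodies $L$ in $\operatorname{err}(K,\mathcal D)$ still range over all of $\mathcal K$.

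**Theorem 2.** [a] *If the supremum in $\operatorname{err}(\mathcal D)$ is restricted to regular $K$, all assertions of Theorem 1 hold with $\gamma$ in place of $\beta$ and with $C$ depending also on $r$. The lower bounds with $\gamma$ hold even if $K$ is restricted to the Euclidean balls in $\mathcal K$.*

[b] *Let $p+q<d$ and $B_0:=B(0,(1+\rho)/2)$. Then $\operatorname{err}(B_0,\mathcal D)\ge cn^{-1/\gamma}$ for every design $\mathcal D$ of at most $n$ probes.*

Since $\beta=\gamma$ exactly for balanced types, these are precisely the types for which vertices and flat spots cause no loss. Moreover, a deterministic sequential procedure applied to $B_0$ produces some design. So by [b], if $p=q<d/2$, choosing the probes sequentially cannot improve the worst-case order attained by $\mathcal V_n$.

The first five rows of the following table contain the exponents in the four corollaries of Dümbgen and Walther (1996). The last three rows are balanced.

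| Type | Observation | $1/\beta$ (all bodies) | $1/\gamma$ (regular bodies) |
|---|---|---|---|
| $(d,0)$ | whether a point lies in $K$ | $1/d$ | $2/(d+1)$ |
| $(d-1,0)$ | endpoints of a chord | $1/(d-1)$ | $2/(d-1)$ |
| $(1,0)$ | hyperplane section | $1$ | $2$ |
| $(0,d-1)$ | two supporting hyperplanes | $1/(d-1)$ | $2/(d-1)$ |
| $(0,1)$ | silhouette | $1$ | $2$ |
| $(1,1)$, $d\ge3$ | section of a silhouette | $1$ | $1$ |
| $(k,k)$, $d=2k+1$ | an interval | $2/(d-1)$ | $2/(d-1)$ |
| $(k+1,k)$, $d=2k+1$ | whether a $k$-flat meets $K$ | $2/(d+1)$ | $2/(d+1)$ |

**Corollary 1.** *For $1\le k<d/2$ the types $(k,0)$, $(0,k)$ and $(k,k)$ have the same worst-case order, namely $n^{-1/k}$ for optimal designs and $(\log n/n)^{1/k}$ almost surely for random ones. In particular, if $d$ is odd, the at most $n$ intervals returned by a fixed design of type $((d-1)/2,(d-1)/2)$ determine every $K\in\mathcal K$ up to $O(n^{-2/(d-1)})$.*

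In $\mathbb R^3$ this design is easy to describe. Let $(z,\zeta)$ run through a van der Corput point set in $[-1,1]^2$, and let $(i,j,l)$ run through the permutations of $(1,2,3)$. Measure the range of $x_l+\zeta x_j$ on the slice $K\cap\{x_i=z\}$. With $n$ such measurements the error is $O(1/n)$.

**Corollary 2.** *Let $0\le k<d$, and observe only which of $n$ flats of dimension $k$ meet $K$. The worst-case error has order $n^{-1/\max(d-k,\,k+1)}$ for optimal designs. For random flats the same holds almost surely with $n/\log n$ in place of $n$.*

The rate for random flats survives errors in the data.

**Theorem 3.** *Let $p+q=d$. Suppose that each bit returned by $\mathcal R_n$ is reversed with a known probability $\nu<1/2$, independently of everything else. There are estimators $\hat K_n$ such that almost surely, for all sufficiently large $n$ and all $K\in\mathcal K$,*
$$d_H(\hat K_n,K)\le C(\log n/n)^{1/\beta},$$
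*where $C$ depends also on $\nu$.*

The same geometry gives a deterministic inequality. The intrinsic volume metric $d_j(K,L)$ of Besau and Hoehner (2022) is the mean volume of $\Pi_NK\,\triangle\,\Pi_NL$ over $j$-dimensional subspaces $N$. It is normalized to equal the difference $V_j(L)-V_j(K)$ of intrinsic volumes when $K\subset L$.

**Corollary 3.** *For $1\le j\le d$ and $K,L\in\mathcal K$,*
$$d_j(K,L)\ge c\,d_H(K,L)^{\max(j,\,d+1-j)} .$$
*The exponent is best possible, even for $K\subset L$.*

The cases $j=1$ and $j=d$ are known; see Vitale (1985) and Groemer (2000). For nested bodies, lower bounds in terms of $d_H$ were obtained by Stefani (2018) for $j=d-1$, and in the preprint arXiv:2612.34554 for $j=d-2$.

## 3. Coupling of Problems I and II

Given a design $\mathcal D$ and the data $g(K)$, $g\in\mathcal D$, put $K_0^-:=B(0,\rho)$. For $t\ge1$ define
$$K_t^+:=\overline{\operatorname{conv}}\,\big\{x\in B(0,1):\ g(\operatorname{conv}(K_{t-1}^-\cup\{x\}))\subset g(K)\ \ \forall g\in\mathcal D\big\},$$
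$$K_t^-:=\bigcap\big\{H\supset B(0,\rho):\ g(K_t^+\cap H)\supset g(K)\ \ \forall g\in\mathcal D\big\},$$
where $H$ denotes a closed halfspace. The first step uses only the $q$-flats known to miss $K$, and the second only those known to meet it. If $q=0$, then $K_1^-$ is the convex hull of $B(0,\rho)$ and the observed sections, as in Problem I. If $p=0$, then $K_1^+$ is the intersection of $B(0,1)$ with the observed cylinders, as in Problem II. In general each step needs the output of the other.

**Theorem 4.** *The following assertions hold for $\mathcal D=\mathcal V_n$ and $\delta_n=n^{-1/\beta}$ if $n\ge4$. Almost surely, they hold for $\mathcal D=\mathcal R_n$ and $\delta_n=(\log n/n)^{1/\beta}$ if $n$ is sufficiently large.*

[a] *If $K,L\in\mathcal K$ and $g(L)\subset g(K)$ for all $g\in\mathcal D$, then $e(L,K)^2\le C\delta_n\,d_H(K,L)$.*

[b] *For all $K\in\mathcal K$ and $t\ge1$, one has $K_t^-\subset K\subset K_t^+$. If $t\ge\log_2\log_2n$, then*
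$$d_H(K_t^-,K_t^+)\le C\delta_n .$$

In particular, $d_H(K_t^-,K_t^+)$ is an error bound that is determined by the data.

## 4. Proofs

Put $m:=p-\chi$. Then $m\geq0$, $1\le m+q\le d-1$, and
$$\beta-\chi=\max(m,q),\qquad \gamma-\chi=(m+q)/2 .$$

A *test* consists of an orthogonal decomposition $\mathbb R^d=\mathbb Ru\oplus V\oplus W$ with $|u|=1$ and $\dim V=m$, together with two sets
$$X=x_0+B_V(a)+B(0,s)\subset B(0,1),\qquad Y=u+B_W(b),$$
where $a,b,s\in(0,1]$. We use three notions.

- A probe $(G,U)$ *passes* the test if $G\cap X\ne\emptyset$ and $U^\perp\cap Y\neq\emptyset$.
- The test *separates $L$ from $K$* if $X\subset L$ and $\langle x,y\rangle>h_K(y)$ for all $x\in X$, $y\in Y$.
- For $\lambda\in\{\beta,\gamma\}$ and $\delta>0$, the test is *$(\lambda,\delta)$-large* if $a^mb^q\ge\delta^{\lambda-\chi}$ and $s\ge\delta$.

If $y\perp U$ and $\langle x,y\rangle>h_K(y)$, then $x\notin K+U$. Hence
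$$g\text{ passes a test separating }L\text{ from }K\ \Longrightarrow\ g(L)\not\subset g(K).\tag{1}$$

**Lemma 1.** *Let $K,L\in\mathcal K$, $\varepsilon:=e(L,K)>0$ and $\eta:=d_H(K,L)$. There is a $(\beta,c\varepsilon^2/\eta)$-large test separating $L$ from $K$. If $\varepsilon=\eta$ and at least one of the two bodies is regular, this test is also $(\gamma,c\varepsilon)$-large, with $c$ depending also on $r$.*

*Proof of Lemma 1.* Choose $y_0\in L$ at distance $\varepsilon$ from $K$, and write its nearest point in $K$ as $y_0-\varepsilon u$. Then $h_K(u)=\langle y_0,u\rangle-\varepsilon$. Since $h_L(u)\le h_K(u)+\varepsilon$, we also have $h:=\langle y_0,u\rangle=h_L(u)$. Call $D(x):=\langle y_0-x,u\rangle$ the depth of $x$. All points of $K$ have depth at least $\varepsilon$, and the origin has depth $h\in[\rho+\varepsilon,1]$.

Consider the slice $S:=\{x-y_0:x\in L,\ D(x)=\varepsilon/2\}$. By convexity,
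$$\frac{\varepsilon}{2D(x)}(x-y_0)\in S\qquad\text{if }x\in L,\ D(x)\ge\varepsilon/2 .\tag{2}$$
Applying this to $B(0,\rho)\cap u^\perp$ shows that $S$ contains a $(d-1)$-ball of radius $\varepsilon\rho/2$ whose centre $z_1=-\varepsilon y_0/(2h)$ satisfies $|z_1|\le\varepsilon/(2\rho)$.

By John's theorem there are a point $z_0$ and a centred ellipsoid $E\subset u^\perp$ with $z_0+E\subset S\subset z_0+dE$. The semiaxes of $E$ satisfy
$$1\ge a_1\ge\dots\ge a_{d-1}\ge\varepsilon\rho/(2d).$$
Let $V$ be spanned by the first $m$ axes and $W$ by the remaining ones, and put $\alpha:=a_{\max(m,1)}$. Then $B_V(\alpha)\subset E$ and $\Pi_WE\subset B_W(\alpha)$. For $z\in S$ it follows that $|\Pi_Wz|\le|z_1|+2d\alpha$. With $C_1:=3d/\rho^2$ we obtain
$$\varepsilon\le C_1\alpha,\qquad|\Pi_Wz|\le C_1\alpha\quad\forall z\in S.\tag{3}$$

Next we transfer this bound from $L$ to $K$. Let $x\in K$. Since $K\subset L+B(0,\eta)\subset(1+\eta/\rho)L$, the point $x':=x/(1+\eta/\rho)$ belongs to $L$. It also belongs to $K$, and $|x-x'|\le\eta/\rho$. Therefore
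$$\varepsilon\le D(x')\le D(x)+\eta/\rho\le\frac{2\eta}{\rho\varepsilon}D(x).$$
Now (2), (3) and $D(x)\ge\varepsilon$ give
$$|\Pi_W(x-y_0)|\le\frac{2C_1\alpha}{\varepsilon}D(x')+\frac\eta\rho\le\frac{5C_1\alpha\eta}{\rho\varepsilon^2}D(x).$$
Define
$$b:=\frac{\rho\varepsilon^2}{40\,C_1\alpha\eta}\le\frac{\varepsilon}{40\,C_1\alpha}\le\frac1{40},\qquad Y:=u+B_W(b).$$
Then
$$\langle x-y_0,y\rangle\le-D(x)+D(x)/8\le-7\varepsilon/8\qquad\forall x\in K,\ y\in Y.\tag{4}$$

On the other hand, the disc $\Delta:=y_0+z_0+B_V(\alpha)$ lies in $L$. As $V\perp Y$, (3) shows that for $x\in\Delta$ and $y\in Y$,
$$\langle x-y_0,y\rangle=\langle z_0,y\rangle\ge-\varepsilon/2-C_1\alpha b\ge-5\varepsilon/8 .$$
Let $\theta:=\varepsilon/32$ and $X:=(1-\theta)\Delta+\theta B(0,\rho)\subset L$. Each point of $X$ is within $\varepsilon/16$ of $\Delta$, and $|y|\le2$ on $Y$. Hence $\langle x-y_0,y\rangle\ge-6\varepsilon/8$ on $X\times Y$. In view of (4), we have a test separating $L$ from $K$. Its parameters satisfy
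$$a=(1-\theta)\alpha,\qquad s=\rho\varepsilon/32,\qquad ab\ge c\varepsilon^2/\eta .$$
Since $a^mb^q\ge(ab)^{\max(m,q)}$, the first assertion follows.

Now let $\varepsilon=\eta$. If $m=q$, there is nothing more to prove.

Suppose that $m>q$ and that $K$ or $L$ satisfies (S). We claim that $\alpha\ge c\sqrt\varepsilon$. By (3) we may assume that $\varepsilon\le r/2$. In either case
$$B(y_0-(r+\varepsilon)u,\ r-\varepsilon)\subset L .$$
Indeed, if $L$ satisfies (S), this ball is contained in $B(y_0-ru,r)\subset L$. If $K$ does, then $B(y_0-(r+\varepsilon)u,r)\subset K\subset L+B(0,\varepsilon)$, and one compares support functions. The slice of the displayed ball at depth $3\varepsilon$ has squared radius $\varepsilon(2r-3\varepsilon)\ge r\varepsilon/2$. By (2), $S$ contains a $(d-1)$-ball of radius $c\sqrt\varepsilon$, which proves the claim. Consequently $a^mb^q=(ab)^qa^{m-q}\ge(c\varepsilon)^{(m+q)/2}$.

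Suppose finally that $m<q$ and that $K$ or $L$ satisfies (NF). In either case $L\subset B(y_0-Ru,R)$ with $R:=1/r+\varepsilon$. So $S$ lies in a ball of radius $\sqrt{R\varepsilon}$. Thus $\alpha\le C\sqrt\varepsilon$ and $b\ge c\sqrt\varepsilon$, whence $a^mb^q=(ab)^mb^{q-m}\ge(c\varepsilon)^{(m+q)/2}$. ∎

Tests are described by finitely many real parameters. For this reason one design can handle all pairs of convex bodies.

**Lemma 2.** *The following assertions hold for $\lambda=\beta$ and for $\lambda=\gamma$.*

[a] *A random probe passes a given $(\lambda,\delta)$-large test with probability at least $c\delta^\lambda$.*

[b] *For each $M\ge1$ there is a constant $C$, depending also on $M$, with the following property. Almost surely, for all sufficiently large $n$, every $(\lambda,C(\log n/n)^{1/\lambda})$-large test is passed by at least $M\log n$ probes of $\mathcal R_n$.*

[c] *There is an explicit design $\mathcal V_n$ of at most $n$ probes, the same for both values of $\lambda$, such that every $(\lambda,Cn^{-1/\lambda})$-large test is passed by one of its probes.*

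*Proof of Lemma 2.* [a] Since $\dim W=d-1-m\ge q$, we may fix a $q$-dimensional subspace $W_0\subset W$. Almost surely $U^\perp$ is the graph of a linear map $T:W_0^\perp\to W_0$. In orthonormal coordinates $T$ has a positive continuous density that depends only on $d$ and $q$. Hence the event
$$\{\|T\|\le1,\ |Tu|\le b\}$$
has probability at least $cb^q$. On this event $u+Tu\in U^\perp\cap Y$. Moreover, for $v\in V\setminus\{0\}$,
$$|\Pi_{U^\perp}v|\ge\langle v,v+Tv\rangle/|v+Tv|\ge|v|/\sqrt2 .$$

Condition on such a $U$. As $p\ge m$, the map $\Pi_N$ is almost surely injective on the $m$-dimensional space $\Pi_{U^\perp}V$. The law of its singular values on this space depends only on the dimensions. Thus, with conditional probability at least $1/2$, we have $|\Pi_Nv|\ge c|v|$ for all $v\in V$. In that case $\Pi_NX\subset B_N(1)$ contains the sum of an $m$-ball of radius $ca$ and a $p$-ball of radius $s$. Its volume is therefore at least $ca^ms^\chi$. Finally, $G$ meets $X$ if and only if $A\in\Pi_NX$. Altogether the test is passed with probability at least $ca^mb^qs^\chi\ge c\delta^\lambda$.

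[b] Describe a probe by $(\Pi_U,\Pi_N,A)$ and a test by $(x_0,u,\Pi_V,a,b,s)$. By quantifier elimination, passing is a fixed Boolean combination of polynomial inequalities in these variables. Therefore the sets $\{g:g\text{ passes the test}\}$ form a class of finite Vapnik–Chervonenkis dimension $v_0=v_0(d)$; see Matoušek (2002, Section 10.3).

Let $P$ be the law of a probe and $P_n$ the empirical law of $\mathcal R_n$. For a class of sets $F$ of dimension $v_0$, the relative deviation inequality (Anthony and Shawe-Taylor 1993) states that
$$\mathbf P\Big\{\sup_F\frac{P(F)-P_n(F)}{\sqrt{P(F)}}>t\Big\}\le4(2n+1)^{v_0}e^{-nt^2/4}.$$
Take $t=\sqrt{w}/2$. Outside an event of probability $4(2n+1)^{v_0}e^{-nw/16}$, every $F$ with $P(F)\ge w$ has $P_n(F)\ge w/2$. Choose $w=\max\{2M,16(v_0+2)\}\log n/n$, and apply [a] and the Borel–Cantelli lemma.

[c] For $\delta\in(0,1]$ we construct at most $C_2\delta^{-\lambda}$ probes such that every $(\lambda,\delta)$-large test is passed by one of them. Then $\mathcal V_n$ is the union of the families with $\delta=(2C_2/n)^{1/\lambda}$, $\lambda\in\{\beta,\gamma\}$. A family with $\delta>1$ is omitted, since no test is then large.

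We use the digit reversal of van der Corput (see Matoušek 1999, Section 2.1). Let $\omega$ be a binary word of length $t$, where $t$ is specified below. Deal its digits cyclically into $m$ piles, read each pile as a binary fraction, and rescale from $[0,1]$ to $[-1,1]$. This gives a point $z(\omega)\in[-1,1]^m$. The same procedure with the reversed word and $q$ piles gives $\zeta(\omega)\in[-1,1]^q$. If $m$ or $q$ is zero, the corresponding point is omitted.

Take every word $\omega$ and all disjoint sets $I,J,\{l\}\subset\{1,\dots,d\}$ with $\#I=m$ and $\#J=q$. Regard $z=z(\omega)$ and $\zeta=\zeta(\omega)$ as indexed by $I$ and $J$, and put
$$U:=\operatorname{span}\{e_j-\zeta_je_l:j\in J\},$$
where $e_1,\dots,e_d$ is the standard basis. If $\chi=0$, use the flat $G:=\{x:x_I=z\}$. If $\chi=1$, use all the flats
$$G:=\{x:x_I=z,\ x_l+\langle\zeta,x_J\rangle=k\delta\},\qquad k\in\mathbb Z,\ |k|\delta\le\sqrt d .$$
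This gives at most $C2^t\delta^{-\chi}$ probes of type $(p,q)$.

Consider a $(\lambda,\delta)$-large test, and an orthogonal matrix whose first $m$ columns span $V$. By the Cauchy–Binet formula these columns have a minor of modulus at least $\kappa:=\binom dm^{-1/2}$. Let $I$ be its set of rows. In an orthogonal matrix, complementary minors have equal modulus. The singular values of both submatrices are at most one, and therefore at least $\kappa$. Thus the coordinate projections
$$V\to\mathbb R^I\quad\text{and}\quad V^\perp\to\mathbb R^{I^c}$$
are bijective, with inverses of norm at most $1/\kappa$. Choose $l\notin I$ with $|u_l|$ maximal, so that $u_l\neq0$, and choose any admissible $J$. We claim that one of the probes belonging to $(\omega,I,J,l)$ passes the test if
$$|z-(x_0)_I|\le\kappa a,\qquad|\zeta-u_J/u_l|\le\kappa b/2 .\tag{5}$$

The first inequality gives a point $x\in x_0+B_V(a)$ with $x_I=z$. If $\chi=0$, then $x\in G\cap X$. If $\chi=1$, move $x$ along $e_l$ by at most $\delta\le s$ until $x_l+\langle\zeta,x_J\rangle$ is a multiple of $\delta$. The new point lies in $X\subset B(0,1)$, and hence on one of the listed flats.

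The second inequality gives $\xi\in V^\perp$ with $|\xi|\le b/2$, $\xi_J=u_l\zeta-u_J$ and $\xi_l=0$. Then $u+\xi\perp U$ and $(u+\xi)/(1+\langle\xi,u\rangle)\in Y$. This proves the claim.

The two balls in (5) have their centres in $[-1,1]^m$ and $[-1,1]^q$. They contain dyadic subcubes of generations $i$ and $i'$ with $2^{-i}\ge ca$ and $2^{-i'}\ge cb$. To place $z$ and $\zeta$ in these cubes, it suffices to prescribe the first $mi$ and the last $qi'$ digits of $\omega$. Now
$$2^{mi+qi'}\le C_3/(a^mb^q)\le C_3\delta^{\chi-\lambda}.$$
So both prescriptions can be met if $t$ is the least integer with $2^t\ge C_3\delta^{\chi-\lambda}$. With this $t$, the number of probes is at most $C_2\delta^{-\lambda}$. ∎

The lower bounds rest on three examples and an averaging argument. Put $r_0:=(1+\rho)/2$ and $\tau:=(1-\rho)/4$, so that $B_0=B(0,r_0)$. For a random probe $g$, write $\pi(K,L):=\mathbf P\{g(K)\ne g(L)\}$. We consider convex bodies with
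$$B(0,\rho+\tau)\subset K\subset L\subset B(0,1-\tau).\tag{6}$$

**Lemma 3.** *Let $0<\varepsilon\le\tau$ and $\lambda\in\{p,\ q+\chi,\ \gamma\}$. There are $K,L$ satisfying (6) with $d_H(K,L)\ge\varepsilon$ and $\pi(K,L)\le C\varepsilon^\lambda$. For $\lambda=\gamma$ one may take $L=B_0$.*

*Proof of Lemma 3.* If $K\subset L$ and $g(K)\neq g(L)$, there is a point of $L\cap G$ outside $K+U$. This has three consequences:

1. $G$ meets $L\setminus K$.
2. Some unit vector $v\perp U$ satisfies $h_L(v)>h_K(v)$.
3. If $\chi=1$, then $A\in\Pi_NL\setminus\Pi_NK$.

Fix a unit vector $u$. We have $\mathbf P\{|\Pi_Uu|\le t\}\le Ct^q$. Also, given $U$ and $N$, the flat $G$ meets a fixed ball of radius $t$ with probability at most $t^p$.

*A vertex.* Let $L:=\operatorname{conv}(B_0\cup\{(r_0+\tau)u\})$ and $K:=\{x\in L:\langle x,u\rangle\le r_0+\tau-\varepsilon\}$. Then $L\setminus K$ has diameter at most $C\varepsilon$. By 1, $\pi(K,L)\le C\varepsilon^p$.

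*A flat spot.* Let $K:=\{x\in B_0:\langle x,u\rangle\le r_0-\tau\}$ and $L:=\operatorname{conv}(K\cup\{(r_0-\tau+\varepsilon)u\})$. The face of $K$ with normal $u$ is a disc of fixed radius. So the vector $v$ in 2 satisfies
$$(r_0-\tau+\varepsilon)\langle u,v\rangle>h_K(v)\ge(r_0-\tau)\langle u,v\rangle+c|\Pi_{u^\perp}v| .$$
Thus $|u-v/\langle u,v\rangle|\le C\varepsilon$, and hence $|\Pi_Uu|\le C\varepsilon$. This has probability at most $C\varepsilon^q$. If $\chi=1$, the set in 3 has volume at most $C\varepsilon$ for every $N$, because $L\subset(1+\varepsilon/\rho)K$. Therefore $\pi(K,L)\le C\varepsilon^{q+\chi}$.

*A ball.* Let $L:=B_0$ and $K=K_u:=\{x\in B_0:\langle x,u\rangle\le r_0-\varepsilon\}$. Then $L\setminus K\subset B(r_0u,\sqrt{2\varepsilon})$. The vector in 2 satisfies $r_0v\notin K$, so $|\Pi_Uu|\le C\sqrt\varepsilon$. Together with 1 this gives $\pi(K,L)\le C\varepsilon^{q/2}\varepsilon^{p/2}$. If $\chi=1$, then 1 and 3 place $A$ in the part of the shell $\{r_0-\varepsilon<|A|\le r_0\}$ within $\sqrt{2\varepsilon}$ of $r_0\Pi_Nu$. This part has volume at most $C\varepsilon^{(p+1)/2}$. In both cases $\pi(K,L)\le C\varepsilon^\gamma$. ∎

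**Lemma 4.** *Let $K_n,L_n$ be deterministic pairs satisfying (6). Say that a design confuses the $n$th pair if there is a rigid motion $\phi$ with $\phi K_n,\phi L_n\in\mathcal K$ and $g(\phi K_n)=g(\phi L_n)$ for all its probes $g$.*

[a] *If $\pi(K_n,L_n)\le c/n$ with $c$ sufficiently small, every design of at most $n$ probes confuses the $n$th pair.*

[b] *If $\pi(K_n,L_n)\le\log n/(8n)$ for all large $n$, then almost surely $\mathcal R_n$ confuses the $n$th pair for all large $n$.*

*Proof of Lemma 4.* Write $\pi_n:=\pi(K_n,L_n)$. Let $Q$ be the law of the motion $\phi(x)=Ox+\xi$, where $O$ is uniform on the orthogonal group and $\xi$ is independent and uniform on $B(0,\tau)$. By (6), $\phi K_n$ and $\phi L_n$ belong to $\mathcal K$.

If $A$ is given Lebesgue measure on $N$ in the definition of a random probe, one obtains a motion invariant measure $\mu$ on probes. The law of a random probe is the normalized restriction of $\mu$ to those probes for which $G$ meets $B(0,1)$. Hence $\pi(\phi K_n,\phi L_n)=\pi_n$ for each of our motions.

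Conversely, fix a probe $g$. Under $Q$, the probe $\phi^{-1}g$ has the uniformly distributed pair of subspaces $(O^{-1}N,O^{-1}U)$. Given $O$, its offset $O^{-1}(A-\Pi_N\xi)$ has a density bounded by $C$. Its law is therefore at most $C\mu$, and
$$Q\{\phi:g(\phi K_n)\neq g(\phi L_n)\}\le C\pi_n\qquad\text{for every probe }g.\tag{7}$$
A union bound gives [a].

For [b], let $Z_n$ be the $Q$-measure of the motions for which no probe of $\mathcal R_n$ distinguishes $\phi K_n$ from $\phi L_n$. By Fubini's theorem, $\mathbf EZ_n=(1-\pi_n)^n\ge n^{-1/4}$. By (7), replacing one probe changes $Z_n$ by at most $C\log n/n$. The bounded differences inequality (McDiarmid 1989) yields
$$\mathbf P\{Z_n=0\}\le\exp\Big(-\frac{2(\mathbf EZ_n)^2}{n(C\log n/n)^2}\Big)\le\exp\Big(-\frac{c\sqrt n}{\log^2n}\Big).$$
This is summable, and the Borel–Cantelli lemma applies. ∎

*Proof of Theorem 1 and Theorem 2*[a]. Let $K\ne L$ give the same data, and put $\varepsilon:=d_H(K,L)$. After interchanging the bodies if necessary, $\varepsilon=e(L,K)$. Lemma 1 provides a separating test which is $(\beta,c\varepsilon)$-large, and $(\gamma,c\varepsilon)$-large if either body is regular. By (1), no probe of the design passes this test. Lemma 2[b] and [c] now give all the upper bounds.

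For the lower bounds, apply Lemma 3 with $\lambda=\beta$, which is one of $p$ and $q+\chi$, or with $\lambda=\gamma$. Take $\varepsilon=cn^{-1/\lambda}$ or $\varepsilon=c(\log n/n)^{1/\lambda}$ with $c$ small, and use Lemma 4. In the case of $\gamma$, one of the two confused bodies is a Euclidean ball of radius $r_0\in[r,1/r]$. It satisfies both (S) and (NF). ∎

*Proof of Theorem 2*[b]. Let $K_u$ be as in the proof of Lemma 3, and fix a probe $g=(G,U)$. Suppose that $g(K_u)\ne g(B_0)$. Projecting a point of $(B_0\cap G)\setminus(K_u+U)$ onto $U^\perp$ gives a point $x\in B_0\setminus K_u$ in the flat $F:=G\cap U^\perp$. Thus $|x|>r_0-\varepsilon$ and $|x-r_0u|\le\sqrt{2\varepsilon}$.

Since $\dim F=d-p-q\ge1$, we can move from $x$ within $F$ in a direction $v$ with $\langle x,v\rangle\ge0$. We reach $\partial B_0$ after a distance of at most $\sqrt{2\varepsilon}$. So $r_0u$ lies within $2\sqrt{2\varepsilon}$ of $F\cap\partial B_0$. This set does not depend on $u$, and it is covered by $C\varepsilon^{-(d-p-q-1)/2}$ balls of radius $\sqrt\varepsilon$. Hence the unit vectors $u$ with $g(K_u)\neq g(B_0)$ have normalized spherical measure at most $C\varepsilon^{(p+q)/2}=C\varepsilon^\gamma$. For $\varepsilon=cn^{-1/\gamma}$ with $c$ small, $n$ such sets cannot cover the sphere. ∎

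*Proof of Corollaries 1–3.* Corollaries 1 and 2 are cases of Theorem 1, the latter with type $(d-k,k)$.

For Corollary 3 take the type $(j,d-j)$. Then $\beta=\max(j,d+1-j)$, and $d_j(K,L)$ is a constant multiple of $\pi(K,L)$. Lemma 1, Lemma 2[a] and (1) show that $\pi(K,L)\ge c\,d_H(K,L)^\beta$. Lemma 3 shows that the exponent cannot be lowered. ∎

*Proof of Theorem 3.* Let $M:=(v_0+2)/(2(1/2-\nu)^2)$, with $v_0$ as in the proof of Lemma 2. A *block* is the set of all probes of $\mathcal R_n$ that pass a given test, provided that there are at least $M\log n$ of them. By Sauer's lemma there are at most $(n+1)^{v_0}$ blocks. Given the probes, Hoeffding's inequality bounds by $n^{-v_0-2}$ the probability that at least half of the bits in a given block are reversed. Hence almost surely, for all large $n$, a strict majority of the bits in every block is correct. Assume this and the conclusion of Lemma 2[b].

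Call $L\in\mathcal K$ *acceptable* if the following holds: whenever the true bits for $L$ are constant on a block, a strict majority of the reported bits in that block has the same value. Let $\hat K_n$ be any acceptable body, or $B_0$ if there is none. Under our assumptions $K$ itself is acceptable.

Suppose that $d_H(K,L)\ge C(\log n/n)^{1/\beta}$ with $C$ large. By Lemma 1, Lemma 2[b] and (1), there is a block whose flats all meet one of the two bodies and all miss the other. The majority of the reported bits in this block agrees with $K$. So $L$ is not acceptable. ∎

*Proof of Theorem 4.* [a] We may assume that $e(L,K)>0$. By (1), no probe of $\mathcal D$ passes the test of Lemma 1. Lemma 2 therefore gives $c\,e(L,K)^2/d_H(K,L)\le C\delta_n$.

Put $f(\eta):=C\max\{\delta_n,\sqrt{\delta_n\eta}\}$ with $C$ sufficiently large. It follows from [a] that, for $L_1,L_2\in\mathcal K$,
$$g(L_1)\subset g(L_2)\ \ \forall g\in\mathcal D\quad\Longrightarrow\quad e(L_1,L_2)\le f(e(L_2,L_1)).\tag{8}$$

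[b] Suppose that $K_{t-1}^-\in\mathcal K$ and $K_{t-1}^-\subset K$, as is true for $t=1$. Every $x\in K$ qualifies in the definition of $K_t^+$, so $K\subset K_t^+\in\mathcal K$. For any qualifying $x$, apply (8) with $L_1=\operatorname{conv}(K_{t-1}^-\cup\{x\})$ and $L_2=K$. This gives $\operatorname{dist}(x,K)\le f(d_H(K_{t-1}^-,K))$. Since the distance to $K$ is a convex function,
$$d_H(K_t^+,K)\le f(d_H(K_{t-1}^-,K)).\tag{9}$$

Likewise, every halfspace containing $K$ qualifies in the definition of $K_t^-$, so $B(0,\rho)\subset K_t^-\subset K$. For any qualifying $H$, apply (8) with $L_1=K$ and $L_2=K_t^+\cap H$. This gives $e(K,L_2)\le\varepsilon:=f(d_H(K_t^+,K))$. Hence $K\subset(1+\varepsilon/\rho)L_2\subset(1+\varepsilon/\rho)H$. Intersecting over $H$ shows that $K\subset(1+\varepsilon/\rho)K_t^-$, and so
$$d_H(K_t^-,K)\le\rho^{-1}f(d_H(K_t^+,K)).\tag{10}$$

Let $\eta_0,\eta_1,\eta_2,\dots$ be the distances of $K_0^-,K_1^+,K_1^-,\dots$ from $K$, and put $x_j:=\max(1,\eta_j/\delta_n)$. Then $x_0\le n$, while (9) and (10) give $x_{j+1}\le C\sqrt{x_j}$ with $C\geq1$. By induction $x_j\le C^2n^{2^{-j}}$, which is at most $2C^2$ for $j\ge\log_2\log_2n$. The sets $K_t^+$ and $K_t^-$ correspond to $j=2t-1$ and $j=2t$, so the assertion follows. ∎
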